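# Ordering-Based Load Balancing in Heterogeneous Systems: Robust Heavy-Traffic Optimality and Sharp Sampling Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heterogeneous parallel queues in discrete time, with bounded i.i.d. arrivals and services of nonvanishing total variance. Jobs are dispatched according to an ordering of the scaled queue lengths, sampled every $T$ slots. Luo and Zubeldia proved delay optimality as the capacity slack $\epsilon$ vanishes, assuming strict majorization of the dispatch fractions and $T=o(\epsilon^{-1/2})$. For a fixed number of servers and fixed fractions, we show that a weaker condition, collapse of the critically loaded fluid model, is necessary and sufficient for optimality that survives small adversarial errors in sorting and routing. Under this condition, the mean total queue length is within $O(T\log 2T)$ of its resource-pooled value for all small $\epsilon$. Thus $T=o(1/(\epsilon\log(1/\epsilon)))$ suffices, and a two-choice policy shows that this threshold cannot be improved. When decisions within a cycle are conditionally i.i.d., the exact threshold is $T=o(1/\epsilon)$. Under strict majorization, we also prove an error bound that is explicit in all system parameters. Two-choice policies attain it up to a constant whenever its logarithmic factor is large.

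**Keywords:** Load balancing, Heavy-traffic, Robustness, Stale information.

## 1. Introduction

We study $n$ parallel queues with different service rates, fed by one dispatcher that sends the arrivals of each time slot to one queue. Many dispatching rules use only the ordering of the scaled queue lengths. Examples are Join the Shortest Queue (JSQ), Join the Shortest Expected Delay (JSED), and Power-of-$d$ Choices (Po$d$). Luo and Zubeldia [1] collected such rules in a class $\Pi$, in which the ordering is sampled every $T$ slots.

Their heavy-traffic theorem assumes *strict majorization*: every proper set of longest queues receives a share of the arrivals smaller than its share of the capacity. The mean total queue length then exceeds that of a pooled server by $O(T/\sqrt\epsilon)$, where $\epsilon$ is the capacity slack. The policy is therefore delay optimal if $T=o(\epsilon^{-1/2})$.

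They raise the problem of determining whether a general policy is delay optimal in heavy traffic. Their theorem also leaves open how large $T$ may be and how large the error really is. We solve the first problem for optimality that is robust to small errors, and we give sharp answers to the other two.

### 1.1. Our Contribution

In items 1–4, the servers and the dispatch fractions are fixed, and the total variance stays bounded away from zero.

1. **An exact condition for robust optimality.** If the critical fluid model collapses, every sufficiently accurate implementation of the fractions has an excess queue length that stays bounded as $\epsilon\downarrow0$. Otherwise, arbitrarily accurate implementations can be unstable near capacity (Theorem 1).

2. **Optimality beyond majorization.** A family of linear inequalities that generalizes strict majorization implies collapse (Proposition 1). We also exhibit a policy that is delay optimal in heavy traffic but transient at moderate loads (Example 1).

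3. **Necessity without perturbations.** Consider a monotone policy, such as Po$d$, with bounded dependence among its decisions and nondegenerate services. It is delay optimal if and only if strict majorization holds and $\epsilon T\to0$ (Corollary 2).

4. **Sharp sampling thresholds.** Under collapse, $T=o(1/(\epsilon\log(1/\epsilon)))$ suffices for optimality, and this is best possible over $\Pi$ (Corollary 3).

5. **An explicit bound.** Under a quantitative form of strict majorization, we bound the Wasserstein distance to the exponential law in terms of all parameters. Two-choice policies match the bound when its logarithmic factor is large (Theorems 3 and 4). For JSQ and Po$d$ on identical servers with $\epsilon=n^{1-\alpha}$, the exponential limit holds exactly when $\alpha>2$ (Corollary 4).

We do not decide the optimality of every *unperturbed* policy whose fractions are neither collapsing nor monotone.

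### 1.2. Basic Notation

Let $[n]=\{1,\dots,n\}$ with $n\ge2$, let $\mathcal S_n$ be its set of permutations, and write $x(B)=\sum_{i\in B}x_i$. Fix a positive vector $\gamma$ with $\sum_i\gamma_i=1$. For $q\in\mathbb R^n$, put
$$W(q)=\sum_iq_i,\qquad D(q)=\max_i\frac{q_i}{\gamma_i}-\min_i\frac{q_i}{\gamma_i}.$$
The seminorm $D$ vanishes exactly on the *diagonal* $\mathbb R\gamma$, and $\|q-W(q)\gamma\|_1\le D(q)$. Along a path we write $W(t)$ and $D(t)$.

A permutation $\eta$ *sorts $q$ up to error $\Delta$* if $q_{\eta(k)}/\gamma_{\eta(k)}\ge q_{\eta(l)}/\gamma_{\eta(l)}-\Delta$ for all $k<l$. It *sorts* $q$ if this holds with $\Delta=0$. A set $B$ *leads* $\eta$ if $B=\{\eta(1),\dots,\eta(m)\}$ for some $1\le m<n$.

We write $d_W$ for the Wasserstein distance with $\ell_1$ cost. The positive constants $c,C$ may change from line to line.

## 2. Literature Review

### 2.1. Heavy-traffic Delay Optimality

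Eryilmaz and Srikant [2] proved steady-state optimality of JSQ by the drift method. Zhou et al. [3] extended it to policies that favor shorter queues relative to weighted random routing. For Po$d$ with heterogeneous servers, Hurtado-Lange and Maguluri [4] identified the service rates that give throughput optimality. They proved delay optimality in the interior of that set.

The closest work is [1], whose Theorems 4–6 cover all of $\Pi$ under strict majorization. These results give sufficient conditions for delay optimality. We weaken the condition of [1] and prove converses.

### 2.2. Error Bounds and Stale Information

For JSQ with $T=1$ and fixed $n$, Hurtado-Lange, Varma and Maguluri [5] bounded the excess queue length by $O(\log(1/\epsilon))$. For the class $\Pi$ with equal weights, the bound stated in [1] has order $Tn^{13/2}\epsilon^{-1/2}$.

In the discrete-time model with $\epsilon=n^{1-\alpha}$, the paper [6] proves the exponential limit for JSQ when $\alpha>4$ and leaves $1<\alpha\le4$ open. In continuous time, where jobs are routed individually, [7] reaches $\alpha>1$.

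Mitzenmacher [8] documented herding under stale information, and Los and Sauerwald [9] quantified it for balls and bins. We determine its worst-case cost within $\Pi$ under strict majorization.

### 2.3. Methodology

Deriving state-space collapse from a critical fluid model goes back to Bramson [10]. Robustness of stable differential inclusions is a classical theme [11]. Gamarnik and Hasenbein [12] proved instability by tracking a divergent fluid path. Our converse uses that idea, after constructing a divergent path from the failure of collapse.

Lemma 1 combines work decomposition [13] with the drift, transform and Stein methods [2, 14, 15]. The hyperbolic cosine potential comes from Peres, Talwar and Wieder [16], and related potentials appear in [7, 9]. We damp it exponentially in the total queue length, to locate the levels at which service is wasted.

## 3. Queueing Model and Dispatching Framework

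### 3.1. Discrete-time Queueing Model

We use the model of [1]. The arrivals $A(t)$ and potential services $S_i(t)$ are mutually independent i.i.d. sequences of nonnegative integers, with means $\Lambda$ and $\mu_i>0$. An integer $b$ satisfies
$$A(t)\le b,\qquad S_i(t)\le\gamma_ib .$$
Let $Z(t)$ be the unit vector of the queue selected in slot $t$. Then
$$Q_i(t+1)=[Q_i(t)+A(t)Z_i(t)-S_i(t)]^+=Q_i(t)+A(t)Z_i(t)-S_i(t)+U_i(t),$$
where $U_i(t)$ is the unused service. Set
$$M=\sum_i\mu_i,\qquad \epsilon=M-\Lambda>0,\qquad \sigma^2=\operatorname{Var}A+\sum_i\operatorname{Var}S_i,\qquad v=\sigma^2+\epsilon^2 .$$

### 3.2. Policies and Dispatch Fractions

Every $T$ slots, a policy in $\Pi$ selects a permutation $\eta$ that sorts the current queue-length vector, using a fixed and possibly randomized tie-breaking rule. It then generates its next $T$ decisions from $\eta$ and fresh randomness.

Let $p_{\eta,i}$ be the expected fraction of these decisions that select server $i$. In the notation of [1], $p_{\eta,\eta(l)}=f_{l,\eta}$. We call $p=(p_\eta)_{\eta\in\mathcal S_n}$ the *table* of the policy, and we put $d_\eta=Mp_\eta-\mu$. Strict majorization is the condition
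$$d_\eta(B)<0\quad\text{whenever }B\text{ leads }\eta. \tag{1}$$

A policy has *block length* $K$, a divisor of $T$, if its $T/K$ consecutive blocks of decisions are independent given $\eta$, each with expected fractions $p_\eta$. Every policy has block length $T$. A policy whose decisions are i.i.d. given $\eta$, such as periodically updated JSQ, has block length $1$.

### 3.3. Steady State and Excess Queue Length

In a *steady state*, $Q(0)$ has a stationary law of the chain $(Q(rT))_{r\ge0}$. We write $Q$ for the queue-length vector at a uniformly chosen slot of the cycle, and $W=W(Q)$. Our statements hold for every steady state. Define the *excess*
$$\mathcal E=\mathbb EW-\frac v{2\epsilon}.$$
Every policy satisfies $\mathcal E\ge-b$ (Lemma 1). A family of policies is *delay optimal in heavy traffic* if steady states exist for small $\epsilon$ and $\epsilon\mathcal E\to0$. Let $\Upsilon_\epsilon$ be exponential with mean $v/(2\epsilon)$.

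### 3.4. Imperfect Implementations

**Definition 1 (Implementation of a Table).** A *$(\rho,\Delta,K)$-implementation* of $p$ is a non-anticipating rule, possibly randomized and history dependent, that acts as follows every $K$ slots.

1. It selects a permutation $\eta$ that sorts the current state $q$ up to error $\rho D(q)+W(q)^{3/4}+\Delta$.
2. It selects a probability vector $\tilde p$ with $\|\tilde p-p_\eta\|_1\le\rho$.
3. It draws its next $K$ decisions with expected fractions $\tilde p$.

The three error terms allow for a small relative error, an error sublinear in the queue lengths, and stale or quantized reports. A policy in $\Pi$ with block length $K$ is a $(0,2Tb/\gamma_{\min},K)$-implementation of its table.

## 4. Conditions for Heavy-Traffic Optimality

In this section, $n$, $\gamma$, $b$, the service laws and the table are fixed. The arrival law varies with $\epsilon$, and $\sigma^2$ has a fixed positive lower bound. Constants may depend on these fixed data.

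### 4.1. A Necessary and Sufficient Condition for Robust Optimality

A *fluid path* is a Lipschitz path $q(t)\in\mathbb R_+^n$ such that, almost everywhere,
$$\dot q(t)=\sum_\eta w_\eta(t)d_\eta+u(t). \tag{2}$$
Here $w(t)$ is a probability vector supported on the permutations that sort $q(t)$. The idling rate satisfies $u(t)\ge0$, with $u_i(t)=0$ whenever $q_i(t)>0$.

**Definition 2 (Collapse).** The table *collapses* if there is a finite $\tau>0$ such that every fluid path on $[0,\tau]$ with $D(0)\le1$ has $D(\tau)=0$.

By scaling, every fluid path then has $D(t)=0$ for $t\ge\tau D(0)$.

**Theorem 1 (Characterization of Robust Optimality).**

(a) *Suppose that $p$ collapses. There are $\rho,C>0$ such that, for all $\epsilon\le\rho$, $\Delta\ge0$ and $K\ge1$, every $(\rho,\Delta,K)$-implementation of $p$ satisfies, from every initial state,*
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb EW(s)\le\frac v{2\epsilon}+C(\Delta+K\log2K).$$

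(b) *Suppose that $p$ does not collapse. For every $\rho>0$ and all sufficiently small $\epsilon$, there are a $(\rho,0,1)$-implementation of $p$ and an initial state such that $\mathbb P(W(t)\to\infty)\ge1/2$.*

Appendix B contains the proof. In particular, a table that is robustly stable near capacity is automatically delay optimal.

**Corollary 1 (Delay Optimality in $\Pi$).** *Let a policy in $\Pi$ have a collapsing table and block length $K$. For $\epsilon\le\rho$, a steady state exists and*
$$\mathcal E\le C(T+K\log K).$$
*If $\epsilon(T+K\log K)\to0$, the policy is delay optimal. If also $\sigma^2\to\sigma_*^2$, then $\epsilon Q\Rightarrow\Upsilon\gamma$, where $\Upsilon$ is exponential with mean $\sigma_*^2/2$.*

### 4.2. Optimality beyond Majorization

**Proposition 1 (A Linear Test for Collapse).** *Suppose that for each nonempty proper $B\subset[n]$ there is $\nu^B\in\mathbb R^B$ such that*
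$$\sum_{i\in B}\nu_i^B\gamma_i=1,\qquad\sum_{i\in B}\nu^B_id_{\eta,i}<0\quad\text{for every }\eta\text{ led by }B .$$
*Then $p$ collapses.*

Constant weights give (1), so Corollary 1 covers every policy in the heavy-traffic theorem of [1]. The next example shows that it covers more.

**Example 1 (Delay Optimal but Not Throughput Optimal).** Let $\mu=(1,3,6)$ and let $\gamma$ be uniform. If server 1 is ranked first, let $p_\eta=(0.2,0,0.8)$. Otherwise, let $p_{\eta,i}=(\mu_i-1)/10$ for the two longest queues and $p_{\eta,i}=(\mu_i+2)/10$ for the shortest.

The sufficient stability threshold of [1] is $h^*=5$, half the capacity. While server 1 leads, the three drifts are $0.2\Lambda-1$, $-3$ and $0.8\Lambda-6$. For $5<\Lambda<25/3$, the first is positive and exceeds the others. This is the persistent bottleneck condition of [1, Theorem 2], which gives transience from some initial state.

Nevertheless, the table collapses. With $T=1$, the policy has a steady state and bounded excess for all $\Lambda<10$ close to $10$. $\square$

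Corollary 1, Proposition 1 and the collapse in Example 1 are proved in Appendix C.

### 4.3. Necessary Conditions without Perturbations

**Theorem 2 (Lower Bounds on the Excess).** *Consider any steady state of a policy in $\Pi$.*

(a) *If $\omega:=\frac12\min_\eta\|d_\eta\|_1>0$, then $\mathcal E\ge T(\omega/2-2\epsilon)-2v/\omega-b$.*

(b) *Suppose that all service variances are positive and the block length $K$ is fixed. If some nonempty proper $B$ has $d_\eta(B)\ge0$ for all $\eta\in\mathcal S_n$, then $\mathcal E\ge c/\epsilon$ for all small $\epsilon$, uniformly in $T$.*

Call a table *monotone* if $p_\eta(B)\le p_{\eta'}(B)$ for all $\eta'$ whenever $B$ leads $\eta$. This holds for any rule that draws a set of servers independently of $\eta$ and selects its last-ranked member. It also holds when the fractions depend only on the rank and are nondecreasing toward the shortest queue. These two cases include all seven policies in Table 1 of [1].

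**Corollary 2 (Exact Condition for Monotone Policies).** *Suppose that the table is monotone, the block length is fixed, and all service variances are positive. The policy is delay optimal in heavy traffic if and only if (1) holds and $\epsilon T\to0$.*

See Appendix D for both proofs. In particular, Po$d$ with positive service variances is not delay optimal when one of the inequalities defining the throughput region of [4] is tight.

## 5. Delay Bounds and Queue-Length Distribution

We now allow every parameter to vary.

### 5.1. An Explicit Upper Bound

A policy has *margin* $\delta>0$ if
$$\Lambda p_\eta(B)-\mu(B)+\epsilon\gamma(B)\le-\delta\,\gamma(B)(1-\gamma(B))\quad\text{whenever }B\text{ leads }\eta. \tag{3}$$
The left side tends to $d_\eta(B)$ as $\epsilon\downarrow0$. Hence (1) gives a fixed margin for all small $\epsilon$. Define
$$\ell=\frac{Tb^2}{\delta\gamma_{\min}},\qquad\chi=\frac{\delta}{\epsilon+\sigma^2/\ell}.$$

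**Theorem 3 (Collapse and Exponential Approximation).** *Let a policy in $\Pi$ have margin $\delta\ge\epsilon$. Then a steady state exists, and at sampling epochs*
$$\mathbb E\sum_i\gamma_i\cosh\Big(\frac{Q_i(0)/\gamma_i-W(0)}{200\,\ell}\Big)\le5. \tag{4}$$
*Moreover, for an absolute constant $C$,*
$$|\mathcal E|\le d_W(Q,\Upsilon_\epsilon\gamma)\le C\ell\log(2+\chi). \tag{5}$$

Appendix E contains the proof. Consider JSQ or Po$d$ with $d\ge2$ on unit-rate servers, with $\Lambda\ge n/2$ and with $b$ and $\sigma^2$ of order $n$. One may take $\delta=\Lambda$. The bound is then $O(Tn^2\log(Tn))$, in place of the order $Tn^{13/2}\epsilon^{-1/2}$ in [1].

### 5.2. A Matching Lower Bound

For $0<\kappa\le1$, the policy $\pi_{\kappa,T}$ chooses one destination for the whole cycle. With probability $\kappa$ it takes the shorter of two distinct, uniformly sampled queues. Otherwise it takes a uniformly random queue.

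**Theorem 4 (Sharpness).** *Let $n\ge3$, $\mu_i=1$, $\gamma_i=1/n$, $b=b_0n$ and $\Lambda\ge n/2$. Then $\pi_{\kappa,T}$ has margin $\delta=\kappa\Lambda n/(n-1)$. There are $c,C_0>0$, depending only on $b_0$, such that*
$$\mathcal E\ge c\,\ell\log\chi\quad\text{whenever }\chi\ge C_0 .$$

Appendix F contains the proof. In this range, (5) has the right order simultaneously in $n$, $T$, $\delta$, $\epsilon$ and $\sigma^2$.

## 6. Applications

### 6.1. Communication Savings

**Corollary 3 (Sampling Thresholds).** *In the setting of Section 4, suppose that the table collapses.*

(a) *With a fixed block length, delay optimality holds if and only if $T=o(1/\epsilon)$.*

(b) *With any block length, delay optimality holds if $T=o(1/(\epsilon\log(1/\epsilon)))$. For $\pi_{1,T}$ on $n\ge3$ unit-rate servers, this condition is also necessary.*

Part (a) applies to periodically updated JSQ and to the $k$-WRAND-SLQ-$d$ policies of [1] with $d\ge1$. The two parts together show that the table alone does not determine the threshold. Drawing a fresh pair of servers in each slot and drawing one pair per cycle give the same table, but different thresholds.

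### 6.2. Many-server Heavy Traffic

**Corollary 4 (The Many-server Threshold).** *Let $T=1$, $\mu_i=1$, $\gamma_i=1/n$, $b=b_0n$, $\sigma^2=n\bar\sigma^2$ and $\epsilon=n^{1-\alpha}$, where $b_0,\bar\sigma,\alpha>0$ are fixed. Under JSQ or Po$d$ with $d\ge2$, the variable $n^{-\alpha}W$ converges in law to an exponential variable of mean $\bar\sigma^2/2$ if and only if $\alpha>2$.*

This decides the range left open in [6] for the discrete-time model. Both corollaries are proved in Appendix G.

## Appendix A. Auxiliary Notation and Preliminary Results

### A.1. The Level at Which Service Is Wasted

Put $X(t)=A(t)-\sum_iS_i(t)$ and $U(t)=\sum_iU_i(t)$. Then $W(t+1)=W(t)+X(t)+U(t)$. Each of $|X(t)|$, $U(t)$ and $|W(t+1)-W(t)|$ is at most $b$.

At the uniformly chosen slot of a steady state, write $W^+=W+X+U$. Here $W^+$ has the law of $W$. The variable $X$ is independent of $W$, with $\mathbb EX=-\epsilon$ and $\mathbb EX^2=v$.

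An integrable difference $g(W^+)-g(W)$ has mean zero, by truncation of $g$ and dominated convergence. In particular $\mathbb EU=\epsilon$. We may therefore define a random variable $I\ge-b$ by
$$\mathbb E\phi(I)=\frac1\epsilon\,\mathbb E\int_{W+X}^{W^+}\phi(z)\,dz .$$
We say that the unused service of the slot occurs at the *levels* $[W+X,W^+]$. For $g\in C^1$,
$$\mathbb E[g(W+X)-g(W)]=-\epsilon\,\mathbb Eg'(I). \tag{6}$$
This holds if $g'$ is bounded on $[-b,\infty)$. It also holds if $g'$ grows at most linearly and $\mathbb EW<\infty$.

**Lemma 1.** *Every steady state has the following properties.*

(i) *For $\beta>0$, $\ \mathbb Ee^{-\beta W}(\mathbb Ee^{-\beta X}-1)=\beta\epsilon\,\mathbb Ee^{-\beta I}$. If $\beta b\le1$, then $\mathbb Ee^{-\beta W}\le e^{\beta b}\epsilon/(\epsilon+\beta v/3)$.*

(ii) *$\mathcal E=\mathbb EI\ge-b$.*

(iii) *For $x\ge0$, $\ (2\epsilon x+v)\,\mathbb P(W\le x)\ge2\epsilon(x-b-\mathcal E)$.*

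(iv) *$d_W(W,\Upsilon_\epsilon)\le\mathcal E+3b$.*

*Proof.* (i) Take $g(z)=e^{-\beta z}$ in (6). For the inequality, use $e^{-z}\ge1-z+z^2/3$ for $z\le1$.

(ii) We have $(\mathbb Ee^{-\beta X}-1)/(\beta\epsilon)=1+\beta v/(2\epsilon)+O(\beta^2)$. Divide (i) by $\beta\epsilon$ and take right derivatives at zero, allowing infinite means.

(iii) Take $g(z)=((x-b-z)^+)^2$. The right side of (6) is at least $2\epsilon(x-b-\mathcal E)$. The difference on the left vanishes when $W>x$. Otherwise, its conditional mean is at most $2\epsilon x+v$.

(iv) Assume $\mathcal E<\infty$. For a smooth 1-Lipschitz function $h$, set $g'(z)=\epsilon^{-1}\mathbb E[h(\Upsilon_\epsilon)-h(z+\Upsilon_\epsilon)]$. Integration by parts gives
$$\tfrac v2g''-\epsilon g'=h-\mathbb Eh(\Upsilon_\epsilon),\qquad|g'(z)|\le|z|/\epsilon,\qquad|g'''|\le4/v .$$
Taylor's formula in (6) yields $|\mathbb Eh(W)-\mathbb Eh(\Upsilon_\epsilon)|\le\mathbb E|I|+2b/3\le\mathcal E+3b$. $\square$

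Under any dispatching rule, $W(t)$ dominates the pooled queue defined by $P(t+1)=(P(t)+X(t))^+$ and $P(0)=0$. This queue converges in law to a steady state, to which (i) applies. Taking $\beta=1/z$ gives
$$\limsup_{t\to\infty}\mathbb P(W(t)\le z)\le3e^2\epsilon z/\sigma^2,\qquad z\ge b. \tag{7}$$

### A.2. Noise and Compactness

For an implementation with blocks of length $K$, define the noise
$$N(t)=\sum_{s<t}\big[A(s)Z(s)-S(s)-\Lambda\tilde p(s)+\mu\big],$$
where $\tilde p(s)$ is the vector chosen for the block containing $s$. Given the history at any slot $t_0$, each coordinate of $N(t)-N(t_0)$ is within $4Kb$ of a martingale. This martingale makes one step per complete block, of size at most $2Kb$.

Next, write (2) in terms of the nondecreasing functions $\int w_\eta$ and $\int u_i$. These are uniformly Lipschitz, because $\dot q_i=0$ almost everywhere on $\{q_i=0\}$. The constraints say that $\int w_\eta$ is locally constant where $\eta$ does not sort $q$, and that $\int u_i$ is locally constant where $q_i>0$.

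Both constraints concern open sets of states. They therefore pass to uniform limits, even if they hold only with vanishing errors along the sequence. By the Arzelà–Ascoli theorem, any sequence of exact or asymptotically exact fluid paths with bounded initial points has a subsequence converging to a fluid path.

## Appendix B. Proof of Theorem 1

### B.1. Proof of Part (a)

Take $\tau$ in Definition 2 to be an integer.

**Step 1. We prove a contraction estimate.** We claim that there are $\rho,c>0$ with the following property. Consider a $(\rho,\Delta,K)$-implementation with $\epsilon\le\rho$, and an integer $H\in[\tau R,5\tau R]$. On the event
$$D(t_0)\le R,\qquad\Delta+K+W(t_0)^{3/4}\le\rho R, \tag{8}$$
we have
$$\mathbb P\big(D(t_0+H)>R/4\mid\text{history at }t_0\big)\le2ne^{-cR/K}. \tag{9}$$

By the maximal Azuma inequality, outside an event of probability $2n\exp(-\rho^2R/(40\tau b^2K))$,
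$$\max_{t\le5\tau R}\|N(t_0+t)-N(t_0)\|_\infty\le(1+4b)\rho R. \tag{10}$$
It suffices to show that, for small $\rho$, conditions (8) and (10) force $D(t_0+H)\le R/4$.

Suppose that there are counterexamples with $\rho\to0$. Then $R\ge1/\rho\to\infty$. Subtract $h\gamma$ from the queue-length path, where $h=(\min_iQ_i(t_0)/\gamma_i-5b\tau R)^+$. This preserves $D$ and all orderings. If $h>0$, no service is unused in the window and the shifted path stays nonnegative.

Now divide time and space by $R$. The initial points are bounded. The noise, the slack and the routing errors vanish in the limit. So do the sorting errors, since in the original window $D=O(R)$ and $\Delta+K+W^{3/4}=o(R)$. By Section A.2, a subsequence converges to a fluid path with $D(0)\le1$ and $D(t)\ge1/4$ for some $t\ge\tau$. This contradicts collapse.

**Step 2. We look backward over growing windows.** Let $x\ge b$, and let $R$ be an integer with $R\ge C_1(\Delta+K+x^{3/4})$. Suppose that $t\ge\max\{4\tau R,6\tau D(0)\}$.

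Put $R_k=4^kR$, $t_0=t$ and $t_k=t_{k-1}-\tau R_k$. Let $m\ge1$ be the last index with $t_m\ge0$, and reset $t_m=0$. Then $t_{k-1}-t_k\in[\tau R_k,5\tau R_k]$ and $t-t_k\le6\tau R_k$ for $1\le k\le m$. In particular $D(t_m)\le R_m$.

Suppose that $D(t)>R$ and $W(t)\le x$, and take the first $k$ with $D(t_k)\le R_k$. Then $D(t_{k-1})>R_k/4$ and $W(t_k)\le x+6b\tau R_k$. If $C_1$ is large, (8) holds at time $t_k$ with $R_k$ in place of $R$. Hence (9) gives
$$\mathbb P(D(t)>R,\ W(t)\le x)\le2n\sum_{k=1}^m\mathbb P\big(W(t_k)\le x+6b\tau R_k\big)e^{-cR_k/K}. \tag{11}$$

**Step 3. We bound the service wasted at high levels.** Let $x_0$ be the least multiple of $16b\tau$ above $C_2(\Delta+K\log2K)$, and put $x_j=2^jx_0$. If $U(t-1)>0$, some queue is empty at time $t$, so $D(t)\ge W(t)$. Therefore
$$\mathbb E[W(t)U(t-1)]\le x_0\,\mathbb EU(t-1)+\Sigma(t),$$
where
$$\Sigma(t)=b\sum_{j\ge1}x_j\,\mathbb P\big(x_j/2<W(t)\le x_j,\ D(t)\ge W(t)\big).$$

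For large $t$ we have $W(t)\le2bt$, so only terms with $x_j<4bt$ are nonzero. Apply (11) to each with $x=x_j$ and $R=x_j/(16b\tau)$. Its hypotheses hold if $C_2$ is large.

Bounding the probabilities on the right of (11) by one shows that $\sup_t\Sigma(t)<\infty$. For fixed $j$ and $k$, the time $t_k$ tends to infinity with $t$. Thus (7) and dominated convergence give
$$\limsup_{t\to\infty}\Sigma(t)\le C\epsilon\sum_{j,k\ge1}(4^kx_j)^2e^{-c4^kx_j/K}\le C\epsilon K^2e^{-cx_0/K}\le C\epsilon,$$
again for $C_2$ large.

**Step 4. We bound the mean.** Squaring $W(t+1)-U(t)=W(t)+X(t)$ gives
$$\mathbb EW(t+1)^2-\mathbb EW(t)^2\le-2\epsilon\,\mathbb EW(t)+v+2\,\mathbb E[W(t+1)U(t)].$$
The last term is bounded in $t$, so $\mathbb EW(t)=O(\sqrt t)$. Consequently, the time average of $\mathbb EU(t)$ tends to $\epsilon$. Averaging the displayed inequality bounds the long-run mean of $W$ by $v/(2\epsilon)+x_0+C$. $\square$

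### B.2. Proof of Part (b)

Let $\mathbb H=\{y\in\mathbb R^n:\sum_iy_i=0\}$. An *$r$-path* is defined like a fluid path, with two changes:

- The right side of (2) has an extra drift $g(t)\in\mathbb H$ with $D(g(t))\le r$.
- The permutations need only sort $q(t)$ up to error $rD(q(t))$.

**Lemma 2.** *If $p$ does not collapse, then for every $r>0$ there are $c>0$ and an $r$-path on $[0,\infty)$ with $W(t)\ge c(1+t)$.*

We prove the lemma in Section B.3. Assume $\rho\le1$, put $\vartheta=\rho/4$, and take such a path $q$ for a small $r\le\rho$.

**Step 1. We adapt the path to a subcritical load.** Define
$$\psi(t)=\exp\Big(-\frac{\epsilon}{1-\vartheta}\int_0^t\frac{dt'}{W(t')}\Big),\qquad s(t)=\frac1{1-\vartheta}\int_0^t\psi,\qquad q^*(s(t))=\psi(t)q(t).$$
For small $\epsilon$ we have $\psi(t)\ge(1+t)^{-0.1}$. Also $s(t)\le2t$. Hence $q^*$ is defined on $[0,\infty)$ and $W(q^*(s))\ge c(1+s)^{0.9}$. Differentiation gives
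$$\frac{dq^*}{ds}=\sum_\eta w_\eta(\Lambda\tilde p_\eta-\mu)+(1-\vartheta)u,\qquad\Lambda\tilde p_\eta:=(1-\vartheta)(Mp_\eta+g)+\vartheta\mu-\epsilon\frac q{W(q)} .$$
The entries of $\tilde p_\eta$ sum to one, and they are nonnegative if $r+\epsilon\le\vartheta\mu_{\min}$. For small $r$ and $\epsilon$,
$$\Lambda\|\tilde p_\eta-p_\eta\|_1\le2\vartheta M+r+2\epsilon\le\rho\Lambda .$$

**Step 2. We track the path.** For large $L$, put $q^L(s)=Lq^*(s/L)$ and start from $Q(0)=\lceil q^L(0)\rceil$. In slot $j$, draw $s$ uniformly from $[j,j+1]$. Draw $\eta$ from the mixture $w$ used by $q^L$ at time $s$, and route according to the corresponding $\tilde p_\eta$.

The net inputs in different slots are independent and bounded. Their means are the increments of $q^L$ before reflection. By Hoeffding's inequality and a union bound, with probability at least $1/2$ their centered sums up to slot $j$ have norm at most $(L+j)^{0.6}$ for all $j$.

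Coordinatewise reflection at zero is Lipschitz in the supremum norm. On this event, therefore,
$$\|Q(j)-q^L(s)\|_1\le C(L+j)^{0.6}\quad(j\le s\le j+1),\qquad W(Q(j))\ge c(L+j)^{0.9}.$$
Since $0.9\cdot\frac34>0.6$, for large $L$ every drawn permutation sorts $Q(j)$ up to error $\rho D(Q(j))+W(Q(j))^{3/4}$.

If a drawn permutation ever violates this tolerance, let the rule switch at once and permanently to exact sorting and the table $p$. The result is a $(\rho,0,1)$-implementation. On the event above it never switches, and $W(Q(j))\to\infty$. $\square$

### B.3. Proof of Lemma 2

Assume $r\le1$. A *free $r$-path* is a Lipschitz path in $\mathbb H$ with $\dot y=\sum_\eta w_\eta d_\eta+g$, where $D(g)\le r$ and $w$ is supported on the permutations that sort $y$. A *free path* is a free $0$-path.

Free paths exist for all time from every point. Indeed, they solve a differential inclusion whose right side is bounded and upper semicontinuous, with nonempty compact convex values [17, §7]. The compactness argument of Section A.2 also applies to free $r$-paths.

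We use the following *rescaling*. Let $y$ be a free path with $D(y)\le L$, and let $\psi>0$ satisfy $|(\log\psi)'|\le r/L$. In the time variable $s=\int_0^t\psi$, the path $\psi y$ has derivative $\dot y+(\log\psi)'y$. It is therefore a free $r$-path.

**Case 1: for every $\tau$, some free path has $D(0)\le1$ and $D(\tau)>0$.**

**Step 1. Some free $r$-path leaves the origin.** Fix $k$ and such a path, and set $t_1=\tau$. As long as some $t\ge0$ in $[t_1-kD(t_1),t_1]$ has $D(t)>2D(t_1)$, replace $t_1$ by $t$. This procedure stops because $D$ is bounded on $[0,\tau]$. Summing a geometric series shows that, at the end, $\tau-t_1\le kD(t_1)$.

If $t_1<kD(t_1)$, then $D(t_1)>\tau/(2k)$. Suppose that for some $k$ this happens for arbitrarily large $\tau$. Then a limit of the paths $y(\tau\,\cdot)/\tau$ starts at the origin and leaves it.

Otherwise, scaling gives for every $k$ a free path on $[0,k]$ with $D\le2$ and $D(k)=1$. Rescale it with $\psi(t)=e^{r(t-k)/2}$. The result goes from $D\le2e^{-rk/2}$ to $D=1$ in time at most $2/r$. A limit as $k\to\infty$ is the required path.

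**Step 2. Every point reaches a large sphere in bounded time.** Let $L=4/\gamma_{\min}$, and take a free path from any point with $D\le L$.

If it first reaches $D=L$ at time $t^*$, rescale it with $\psi(t)=e^{-r\min(t,t^*-t)/L}$. The rescaled path has the same endpoints and lasts at most $2L/r$.

If it never reaches $D=L$, rescale it with $\psi(t)=e^{-rt/L}$. It then reaches the origin at time $L/r$, and we continue with a scaled copy of the path from Step 1.

In both cases, a free $r$-path reaches $D=L$ within a time $t_L$ that does not depend on the starting point.

**Step 3. We turn this motion into idleness.** Let $q_0\ge0$ have $W(q_0)=1$, so that $D(q_0)\le1/\gamma_{\min}$. Let $y$ be the path of Step 2 from $q_0-\gamma$. Set
$$h=\frac{\gamma_{\min}}{8(b+2)},\qquad a=r\gamma_{\min}h .$$

Construct $q$ from $q_0$ on consecutive intervals of length $h$, by reflecting the drift $\dot y+g'$ coordinatewise at zero. Here $g'=-(\bar u-\|\bar u\|_1\gamma)/h$, where $\bar u$ is the idleness accumulated in the preceding interval, and $g'=0$ on the first interval. Stop when the total idleness reaches $a$.

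Until then, $D(g')\le r$ and $q=W(q)\gamma+y+e$, with $e\in\mathbb H$ and $D(e)\le a/\gamma_{\min}\le r/2$. The correction $g'$ ensures that $e(t)=0$ unless there was idleness in $[t-2h,t]$.

When a queue is empty, $D(q)\ge W(q)\ge1$. Moreover, $D(q)$ has Lipschitz constant at most $2(b+2)/\gamma_{\min}$. Hence $D(q)\ge1/2$ whenever $e\ne0$. Every permutation that sorts $y$ thus sorts $q$ up to error $rD(q)$, and $q$ is a $2r$-path.

A point of $\mathbb H$ with $D=L$ has $\min_iy_i/\gamma_i\le-\gamma_{\min}L=-4$. If the idleness stayed below $a$ until the end of $y$, some $q_i/\gamma_i$ would be at most $1+a-4+r/2<0$. Hence $W(q)$ reaches $1+a$ within time $t_L$.

Concatenate scaled copies of this construction. Piece $j$ starts with $W=(1+a)^j$ and lasts at most $t_L(1+a)^j$. The total duration is infinite because $W$ is Lipschitz. Thus $W(t)\ge c(1+t)$. Since $r$ was arbitrary, this settles Case 1.

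**Case 2: for some $\tau_0$, every free path vanishes for $t\ge\tau_0D(0)$.**

A fluid path at a nonzero diagonal point then stays there, because near that point $q-W(q)\gamma$ is a free path.

Put $t_1=1+\tau_0/\gamma_{\min}$. We claim that there is $a>0$ such that every fluid path satisfies
$$W(0)=1\ \text{ and }\ D(t_1)>0\quad\Longrightarrow\quad W(t_1)\ge1+a. \tag{12}$$
Otherwise, counterexamples with $W(t_1)\to1$ converge along a subsequence to a path without idleness. That path equals $\gamma$ on $[t_1-1,t_1]$. Far along the subsequence, the paths are therefore positive on this interval and have $D(t_1-1)\le1/\tau_0$. This forces $D(t_1)=0$, a contradiction.

Since $p$ does not collapse, for every $\tau\ge\tau_0$ some fluid path has $D(0)\le1$ and $D(\tau)>0$. It satisfies $W(0)\le1+b\tau_0$, since otherwise it would reach the diagonal before any queue emptied. If it starts at the origin, delete its initial stay there and scale it up to duration $\tau$.

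We obtain arbitrarily long fluid paths with bounded initial points and with $W>0$, hence $D>0$, at all positive times. On such a path, take $s_0>0$ and $s_{j+1}=s_j+t_1W(s_j)$. By (12) and scaling, $W(s_{j+1})\ge(1+a)W(s_j)$ as long as $s_{j+1}\le\tau$. Since $W$ is nondecreasing, summing the time increments gives
$$t-s_0\le t_1\frac{1+a}{a}W(t).$$
Let $s_0\downarrow0$ and take a limit of the paths as $\tau\to\infty$. The limit is a fluid path on $[0,\infty)$ with $W(t)\ge ct$. Starting it at time $1$ proves the lemma. $\square$

## Appendix C. Proofs of Corollary 1, Proposition 1 and Example 1

**Corollary 1.** Apply Theorem 1(a) with $\Delta=2Tb/\gamma_{\min}$. The Cesàro averages of the sampled chain are tight, so a stationary law exists. To bound $\mathcal E$ under any stationary law, integrate the time-average bound for $\min(W,z)$ over the initial state and let $z\to\infty$.

Lemma 1(iv) now gives $\epsilon W\Rightarrow\Upsilon$. For $\zeta>0$, apply (11) with $x=\epsilon^{-5/4}$ and $R=\lceil\zeta/\epsilon\rceil$. Letting $t\to\infty$ and integrating over the initial state gives $\mathbb P(D(Q)>R,\ W\le x)\le Ce^{-cR/K}\to0$. Hence $\epsilon D(Q)\to0$ in probability, which proves the vector limit. $\square$

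**Proposition 1.** Let $V=\max_iq_i/\gamma_i-W(q)$. Then $0\le V\le D$, and $V=0$ only on the diagonal.

Consider a time at which $V>0$, all derivatives exist and (2) holds. The set $B$ of maximizers is proper, its queues are positive, and it leads every permutation that sorts $q$. Each $i\in B$ has $\dot q_i=\gamma_i\frac d{dt}\max_j(q_j/\gamma_j)$. Therefore
$$\frac d{dt}\max_j\frac{q_j}{\gamma_j}=\sum_\eta w_\eta\sum_{i\in B}\nu_i^Bd_{\eta,i}\le-c .$$
Since $\dot W=\sum_iu_i\ge0$, we get $\dot V\le-c$ almost everywhere on $\{V>0\}$. $\square$

**Example 1.** When server 1 is ranked first, $d_\eta=(1,-3,2)$. Otherwise, the entries of $d_\eta$ in rank order are $-1,-1,2$. Thus $d_{\eta,1}-d_{\eta,3}\le-1$ whenever server 1 precedes server 3. It follows that $q_1\le q_3$ from time $D(0)$ onward.

After that time, server 1 can be longest off the diagonal only if $q_1=q_3>q_2$. Almost everywhere on this set, $\dot q_1=\dot q_3$. The permutations $(1,3,2)$ and $(3,1,2)$ have $d_{\eta,1}-d_{\eta,3}$ equal to $-1$ and $0$, so the first has weight zero.

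Off the diagonal, the path therefore uses only permutations in which server 1 is not first. These satisfy (1), and the proof of Proposition 1 applies with constant weights. $\square$

## Appendix D. Proofs of Theorem 2 and Corollary 2

Start a window of $H$ slots at the uniformly chosen steady-state slot. Its expected unused service is $H\epsilon$. The expected part at levels at least $R$ is $H\epsilon\,\mathbb P(I\ge R)$.

**Part (a).** A window of $2T$ slots contains a full cycle, beginning at some time $t'$. The servers with $d_{\eta,i}<0$ have total capacity exceeding their total arrival rate by at least $\omega$. Given the state at $t'$, the expected unused service in that cycle is thus at least $T\omega-W(t')$.

Given $W$, the mean of $W(t')$ is at most $W$ plus the mean unused service between the start of the window and $t'$. So the whole window has conditional mean unused service at least $T\omega-W$. It follows that
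$$2T\epsilon\ge\tfrac12T\omega\,\mathbb P(W\le T\omega/2).$$
Now apply Lemma 1(iii) with $x=T\omega/2$. $\square$

**Part (b).** Let $R=\lfloor1/\epsilon\rfloor$ and $H=R^2$. Let $\hat A(j)$ and $\hat S(j)$ be the centered total arrivals and potential services in the first $j$ slots of the window. Define $\hat A_c$ and $\hat S_c$ likewise for the servers in $B^c$. In $\hat A_c$, each slot is centered by $\Lambda p_\eta(B^c)$, which is at most $\mu(B^c)$.

Condition on the past and on the entire service sequence. Then $\hat A$ and $\hat A_c$ are still within a constant of martingales with bounded steps. By Doob's inequality, there is $C_1$ such that
$$\min_{j\le H}\hat A(j)\ge-C_1R,\qquad\hat A_c(H)\le C_1R$$
with conditional probability at least $1/2$.

The random walk $(\hat S,\hat S_c)$ has nonsingular covariance. By Donsker's theorem, the event
$$\max_{j\le H}\hat S(j)\le R,\qquad\hat S_c(H)\ge(2C_1+5)R$$
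has probability bounded below for large $R$.

Suppose that both events occur and $W\le R$. The unused service in the window is at least $\hat S_c(H)-\hat A_c(H)-W\ge(C_1+4)R$. All partial sums of $X$ in the window are at least $-(C_1+2)R$. Hence any unused service beyond the first $(C_1+3)R$ units occurs at levels at least $R$. Therefore
$$R^2\epsilon\,\mathbb P(I\ge R)\ge cR\,\mathbb P(W\le R).$$

If $\mathcal E>R/4$, we are done. Otherwise, for $R\ge4b$, Lemma 1(iii) gives $\mathbb P(W\le R)\ge\epsilon R/(2+b^2)$. Then $\mathbb P(I\ge R)\ge c$, and $\mathcal E=\mathbb EI\ge cR-b$. $\square$

**Corollary 2.** Sufficiency follows from Proposition 1 and Corollary 1. If (1) fails for a set $B$, monotonicity gives $d_\eta(B)\ge0$ for all $\eta$, and Theorem 2(b) rules out optimality. If (1) holds, then $\omega>0$, and Theorem 2(a) shows that $\epsilon T\to0$ is necessary. $\square$

## Appendix E. Proof of Theorem 3

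Condition (3) gives $\Lambda p_\eta(B)<\mu(B)$ for every leading set $B$. Together with $\epsilon>0$, this implies positive recurrence [1, Theorem 1]. Applying (3) to a single server of smallest weight gives $\delta\le2b$, and hence $Tb\le\ell$.

Set
$$\theta=\frac1{200\ell},\qquad r=\frac{\theta Tb}{\gamma_{\min}}=\frac\delta{200b}\le\frac1{100},\qquad0\le\beta\le\frac\theta{20}.$$
With $z_i=\theta(q_i/\gamma_i-W(q))$, define
$$\Phi(q)=\sum_i\gamma_i\cosh z_i,\qquad G(q)=e^{-\beta W(q)}\Phi(q).$$
The function $G$ is a positive combination of exponentials of linear forms, so it is convex. Bars denote sums over the cycle $[0,T)$. In particular, $\bar A_i$ counts the arrivals to queue $i$, and $\bar U=\sum_i\bar U_i$.

**Step 1. We prove an inequality for the hyperbolic sine.** For $w>0$ and $z\le w$,
$$\sinh w-\sinh z\ge(w-z)\frac{\sinh w}{2w}.$$
This is immediate for $-w\le z\le0$. In the other two ranges, it follows because $\sinh x/x$ increases on $(0,\infty)$.

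Let $Y$ equal $z_i$ with probability $\gamma_i$. Then $\mathbb EY=0$, so $\mathbb E(w-Y)^+\ge w$. Using symmetry for negative $w$, we obtain
$$\mathbb E|\sinh Y-\sinh w|\ge\tfrac12|\sinh w|\quad\text{for all real }w. \tag{13}$$
Averaging over $w=z_j$ and using $|\sinh|\ge\cosh-1$ gives
$$\sum_{i,j}\gamma_i\gamma_j|\sinh z_i-\sinh z_j|\ge\tfrac12(\Phi-1). \tag{14}$$

**Step 2. We compute the drift before reflection.** Condition on $Q(0)=q$ and on $\eta$. Put $a_i=\Lambda p_{\eta,i}-\mu_i+\epsilon\gamma_i$, so that $\sum_ia_i=0$. For nondecreasing $g$, summation by parts and (3) give
$$\sum_ia_ig(z_i)\le-\frac\delta2\sum_{i,j}\gamma_i\gamma_j|g(z_i)-g(z_j)|. \tag{15}$$

When $q$ moves to $q+\bar A-\bar S$, the exponent $\pm z_i-\beta W$ changes by an amount $\zeta_i^\pm$. This amount is $\pm\theta\bar A_i/\gamma_i$, of modulus at most $r$, plus a term of modulus at most $3\theta Tb\le3r/2$. Since $\Lambda p_{\eta,i}\le a_i+\gamma_ib$,
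$$\mathbb E\zeta_i^\pm=\pm\frac{\theta Ta_i}{\gamma_i}+\beta T\epsilon,\qquad\mathbb E(\zeta_i^\pm)^2\le r\theta T\Big(\frac{2a_i}{\gamma_i}+11b\Big).$$
The inequality $e^\zeta\le1+\zeta+\zeta^2$ for $|\zeta|\le1$ now yields
$$\mathbb EG(q+\bar A-\bar S)-G(q)\le\theta Te^{-\beta W(q)}\Big[\sum_ia_i(\sinh z_i+2r\cosh z_i)+\Big(11rb+\frac{\beta\epsilon}\theta\Big)\Phi\Big].$$

The derivative of $\sinh+2r\cosh$ is at least $0.98\cosh$. By (14) and (15), the sum in brackets is at most $-0.245\,\delta(\Phi-1)$. Also $11rb+\beta\epsilon/\theta\le0.105\,\delta$. Thus
$$\mathbb EG(q+\bar A-\bar S)-G(q)\le\theta T\delta\Big(\tfrac14e^{-\beta W(q)}-\tfrac18G(q)\Big). \tag{16}$$

**Step 3. We bound the effect of reflection.** By convexity,
$$G(Q(T))\le G(q+\bar A-\bar S)+\sum_i\bar U_i\,\partial_iG(Q(T)).$$
In this step, evaluate the $z_j$ at $Q(T)$ and put $w=\theta W(T)$.

All $z_j\ge-w$, so (13) at $-w$ gives $\sum_j\gamma_j\sinh z_j\ge-\frac12\sinh w$. If $\bar U_i>0$, queue $i$ emptied during the cycle. Then $Q_i(T)\le Tb$ and $z_i\le r-w$. For such $i$,
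$$\begin{aligned}\partial_iG(Q(T))&=e^{-\beta W(T)}\Big[\theta\Big(\sinh z_i-\sum_j\gamma_j\sinh z_j\Big)-\beta\Phi\Big]\\&\le\theta e^{-\beta W(T)}\big[\sinh(r-w)+\tfrac12\sinh w\big]\\&\le\theta\Big(\tfrac13-\tfrac15e^{(\theta-\beta)W(T)}\Big).\end{aligned} \tag{17}$$

**Step 4. We pass to steady state.** If a finite nonnegative function has drift at most $h_1-h_2$, with $h_1,h_2\ge0$, then $\mathbb Eh_2\le\mathbb Eh_1$ in steady state. This is [18, Theorem 14.3.7], applied on each positive recurrent class. With (16), (17) and $\mathbb E\bar U=T\epsilon$, it gives
$$\frac\delta8\,\mathbb EG(Q(0))+\frac1{5T}\,\mathbb E\big[\bar Ue^{(\theta-\beta)W(T)}\big]\le\frac\delta4\,\mathbb Ee^{-\beta W(0)}+\frac\epsilon3. \tag{18}$$

Taking $\beta=0$ proves (4). Within a cycle, $\|Q-W\gamma\|_1$ changes by at most $3Tb$. Hence $\mathbb E\|Q-W\gamma\|_1\le C\ell$.

Now take $\beta=\theta/20$. Within a cycle, $W$ changes by at most $Tb$, and $\theta Tb\le1/200$. The definition of $I$, inequality (18) and Lemma 1(i) give
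$$\mathbb Ee^{(\theta-\beta)I}\le\frac{e^{\theta Tb}}{T\epsilon}\,\mathbb E\big[\bar Ue^{(\theta-\beta)W(T)}\big]\le2+\frac{2\delta}{\epsilon+\beta v/3}.$$
By Jensen's inequality, $\mathcal E=\mathbb EI\le C\ell\log(2+\chi)$.

Finally, $d_W(Q,\Upsilon_\epsilon\gamma)\le\mathbb E\|Q-W\gamma\|_1+d_W(W,\Upsilon_\epsilon)$, so Lemma 1(iv) gives the second inequality in (5). The first holds because $W(\cdot)$ is 1-Lipschitz. $\square$

## Appendix F. Proof of Theorem 4

A leading set of size $m$ has
$$p_\eta(B)=\frac mn-\kappa\frac{m(n-m)}{n(n-1)},$$
which gives the stated margin. Thus $\delta$ has order $n\kappa$ and $\ell$ has order $n^2T/\kappa$. Constants in this proof depend only on $b_0$.

**Step 1. Queues are often short relative to their drift.** Put $u=36\kappa$ and $\theta=u/(nT)$. Given the state at a sampling epoch, each server is selected with probability at most $(1+\kappa)/n$. Let $\xi$ be a Bernoulli variable with this mean. Jensen's inequality, applied conditionally on the selection, gives
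$$\mathbb E\big[e^{-\theta(\bar A_i-\bar S_i)}\mid Q(0)\big]\ge\mathbb Ee^{-u(\xi-1/n)} .$$

When $\xi=0$, use $e^{x}\ge1+x$. When $\xi=1$, use $e^{-z}\ge1-z+z^2/(2+z)$ at $z=u(1-1/n)\ge2u/3=24\kappa$. This gives
$$\mathbb Ee^{-u(\xi-1/n)}\ge1+\frac{u\kappa}n\Big(\frac{8(1+\kappa)}{1+12\kappa}-1\Big)\ge1+\frac{\theta T\kappa}5 .$$

**Step 2. The total queue length is rarely small.** By stationarity and $\theta\bar U_i\le12b_0$,
$$\frac{\theta T\kappa}5\,\mathbb Ee^{-\theta Q_i(0)}\le\mathbb E\big[e^{-\theta Q_i(T)}(e^{\theta\bar U_i}-1)\big]\le C\theta\,\mathbb E\bar U_i .$$
Summing over $i$ gives $\sum_i\mathbb Ee^{-\theta Q_i(0)}\le C\epsilon/\kappa$.

Set $\beta=\theta/n$, which has order $1/\ell$. By convexity, $\mathbb Ee^{-\beta W(0)}\le C\epsilon/(n\kappa)$. The same bound holds for $W$, since $\beta Tb\le12b_0$.

**Step 3. We apply the transform identity.** We have $\mathbb Ee^{-\beta X}-1\le C\beta(\epsilon+\beta\sigma^2)$. Lemma 1 and Jensen's inequality give
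$$e^{-\beta\mathcal E}\le\mathbb Ee^{-\beta I}\le C\,\frac{\epsilon+\beta\sigma^2}{n\kappa}\le\frac C\chi .$$
For $\chi\ge C^2$, this implies $\mathcal E\ge(\log\chi)/(2\beta)$. $\square$

## Appendix G. Proofs of Corollaries 3 and 4

**Corollary 3.** Sufficiency in both parts follows from Corollary 1 and $K\le T$.

A collapsing table has $\omega>0$, because $d_\eta=0$ would give a constant fluid path off the diagonal. Theorem 2(a) therefore proves necessity in (a).

For (b), suppose that $\epsilon T\log(1/\epsilon)\ge c$ along a subsequence. Then, eventually, $\chi\ge c\min(T,1/\epsilon)\ge\epsilon^{-1/2}$. By Theorem 4, $\epsilon\mathcal E$ stays bounded away from zero. $\square$

**Corollary 4.** A leading set of size $m$ receives a fraction at most $m(m-1)/(n(n-1))$, so $\delta=\Lambda$ is a margin. For $\alpha>2$, Theorem 3 gives $d_W(W,\Upsilon_\epsilon)=O(n^2\log n)=o(n^\alpha)$. The mean of $n^{-\alpha}\Upsilon_\epsilon$ tends to $\bar\sigma^2/2$, which proves convergence.

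For the converse, take a window of $H=\lfloor n/2\rfloor$ slots. In each slot, at least $n/2$ servers have not yet been selected in the window, counting the current decision. Their identities are independent of that slot's potential services. Before being selected, servers can work only on the $W$ jobs initially present.

The conditional mean unused service in the window is therefore at least $Hn/2-W$. Its overall mean is $H\epsilon$, so
$$\mathbb P(W\le Hn/4)\le4\epsilon/n=4n^{-\alpha}\to0 .$$
For $\alpha\le2$, it follows that $\mathbb P(n^{-\alpha}W\le1/10)\to0$. This excludes an exponential limit. $\square$
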